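# Adversarial Erasure Channels with Logarithmic Partial Feedback: The Capacity Is a Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error communication over a $q$-ary channel on which an adversary erases up to $rn$ of $n$ symbols. The receiver may return $B(n)$ noiseless bits on a schedule fixed in advance. Ruzomberka, Jang, Love and Poor showed that the capacity with $O(1)$ feedback bits is $[1-\frac{q}{q-1}r]^+$. We show that this value persists up to $(1-o(1))\log_2 n$ bits, and that the capacity then rises in steps located at the integer multiples of $\log_2 n$. With $c\log_2 n$ bits, where $c>0$ is not an integer, and decoding to a list of fixed size $L\ge1$, the capacity is
$$\Big[1-\frac{Q}{Q-1}\,r\Big]^+,\qquad Q=(\lfloor c\rfloor+1)\,q^L .$$
Each step is located to within $O(\log\log n)$ bits. We also find the capacity when the feedback bits are evenly spaced. For unique decoding from errors and erasures together, we extend the known $O(1)$-bit upper bound to $\log_2 n-\log_2\log_2 n-\omega(1)$ bits.

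## I. Introduction

Feedback can increase the rate at which communication is possible with no decoding error at all [1]. The classical results on worst-case noise [2], [3] let the sender observe every received symbol. When feedback is scarce, one would like to know how much rate each amount of it buys.

Suppose that Alice sends a message to Bob using $n$ symbols from an alphabet of size $q$. An adversary who knows the message and the code may alter $pn$ symbols and erase $rn$. At times agreed in advance, Bob sends noiseless feedback, at most $B(n)$ bits in total. He must then output at most $L$ messages, one of which is Alice's. Let $C^B_{q,L}(p,r)$ be the supremum of the rates at which he can always do so. The case $L=1$ is unique decoding. Our main subject is the erasure channel, where $p=0$.

### A. Erasure Channels with Constant and with Full Feedback

With full feedback the erasure capacity is $1-r$, since Alice can resend each erased symbol. At the other extreme, Ruzomberka, Jang, Love and Poor [6] studied budgets that do not grow with $n$. For $L=1$ they proved that the capacity with any such budget is at most
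$$
U_q(p,r)=\begin{cases}\displaystyle\min_{\bar p\in[0,p]}\ \alpha(\bar p)\Big(1-H_q\Big(\frac{\bar p}{\alpha(\bar p)}\Big)\Big), & 2p+r<\frac{q-1}{q},\\ 0,&\text{otherwise.}\end{cases}\tag{1}
$$
Here $\alpha(\bar p)=1-\frac{q}{q-1}\big(2(p-\bar p)+r\big)$, and $H_q$ is the $q$-ary entropy function. For erasures, (1) equals $[1-\frac q{q-1}r]^+$, and their scheme approaches this rate as the constant budget grows.

That paper also asserts achievability of (1) for $p>0$. We do not rely on this assertion. The proof of [6, Lemma 11] applies a distance guarantee for listed messages to Alice's message before it has entered Bob's list, a step we could not justify. The step is not needed when $p=0$.

### B. Erasure Channels with Logarithmic Feedback

Gupta, Guruswami and Zhang [5] identified the scale at which more becomes possible. For binary codes of positive rate, $\Omega(\log n)$ feedback bits are needed to correct a fixed erasure fraction above $1/2$. They also showed that $O_\epsilon(\log n)$ bits suffice for the fraction $1-\epsilon$. These results determine neither the constant in front of $\log n$ nor the best rate.

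We therefore ask how many feedback bits the converse of [6] can withstand, and what the capacity becomes once that number is exceeded.

### C. Results & Discussion

Logarithms are to base 2 unless indicated. The parameters $q\ge2$, $L\ge1$ and $p,r\in[0,1]$ are fixed as $n$ grows.

**Theorem 1.** *Let $k\ge0$ be an integer and put $Q=(k+1)q^L$. Suppose that*
$$B(n)-k\log n\to\infty\qquad\text{and}\qquad (k+1)(\log n-\log\log n)-B(n)\to\infty .$$
*Then*
$$C^B_{q,L}(0,r)=\Big[1-\frac{Q}{Q-1}\,r\Big]^+ .\tag{2}$$

The alphabet, the list size and the feedback budget enter only through $Q$. For binary unique decoding with $B(n)=\lfloor c\log n\rfloor$, the first steps are as follows.

| Feedback | Capacity | Positive exactly when |
|---|---|---|
| $0<c<1$ | $[1-2r]^+$ | $r<1/2$ |
| $1<c<2$ | $[1-\frac43r]^+$ | $r<3/4$ |
| $2<c<3$ | $[1-\frac65r]^+$ | $r<5/6$ |

Thus $1.99\log n$ bits give the same capacity as $1.01\log n$ bits. The theorem also supplies the constant missing from the erasure results of [5]. A positive rate at erasure fraction $1-\epsilon$ is possible with $k\log n+O(1)$ bits, for an integer $k$, exactly when $k\ge\lfloor 1/(2\epsilon)\rfloor$.

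The proof gives the following estimate of the feedback needed for a prescribed rate.

**Corollary 1 (Feedback Cost).** *Let $0<R<1-r$, and suppose that $x=\frac{1-R}{q^L(1-r-R)}$ is not an integer. Put $k=\lfloor x\rfloor$. The least number $B^*(n)$ of feedback bits in a zero-error code of rate $R$ and list size $L$ against $rn$ erasures satisfies*
$$k\log n-k\log\log n-O(1)\ \le\ B^*(n)\ \le\ k\log n+O(1).$$

The codes that achieve (2) send almost all of their feedback in $k$ bursts. Equal spacing, as used in the scheme of [6], leads to a different capacity, which is continuous in $c$.

**Theorem 2 (Evenly Spaced Feedback).** *Let $c>0$ and $T=\lfloor c\log n\rfloor$. Suppose that Bob sends one bit at each time $\lfloor jn/(T+1)\rfloor$, $1\le j\le T$. Then the zero-error erasure capacity with list size $L$ is*
$$\max\Big\{0,\ 1-\frac{q^L}{q^L-1}\,r,\ 1-r-\frac1{c\,q^L}\Big\}.\tag{3}$$

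For channels with errors we prove an upper bound only.

**Theorem 3 (Errors and Erasures).** *If $\log n-\log\log n-B(n)\to\infty$, then $C^B_{q,1}(p,r)\le U_q(p,r)$ for all $q,p,r$.*

The leading term $\log n$ cannot be improved. By Theorem 1, the bound fails for $p=0$ and every $0<r<1-\frac1{2q}$ as soon as $B(n)-\log n\to\infty$.

### D. Related Work

Partial noiseless feedback was introduced by Haeupler, Kamath and Velingker [4]. Braverman, Efremenko, Kol, Saxena and Zhang [7] limit the number of feedback rounds instead of the number of bits, and determine the largest correctable fraction of binary erasures. Gupta and Zhang [8] study the list-decoding radius for errors under full feedback. The works closest to ours are [5] and [6].

Our scheme combines two earlier ideas. From [6] we take the use of a constant number of bits to select a codebook that suits Bob's list. From [5] we take the plan of list decoding, naming a function that separates the list, and then resolving a constant number of possibilities. We choose that function from a perfect hash family [9], as Orlitsky [10] did in interactive communication. This costs $\log n+O(1)$ bits for any constant list size.

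Our attack belongs to the wait-and-push and babble-and-push family [11], [12]. Its main task is to find messages whose codewords are close for every feedback sequence that might occur. For pairs, [5] and [6] do this by Ramsey theory. Indeed, the $L=1$ case of Lemma 4 below follows, up to constants, from the Plotkin bound and the standard multicolor Ramsey bound. For $L\ge2$, that route involves hypergraph Ramsey numbers and reaches only $O(\log\log n)$ feedback bits.

We use a geometric argument that works for every $L$. It is modeled on the perceptron bound [13] and on the extraction of "good" sets by Malliaris and Shelah [14].

### E. Organization & Notation

Section II defines the model and Section III describes the scheme. Sections IV and V prove the lower and upper bounds in Theorems 1 and 2. The appendices prove Corollary 1 and Theorem 3.

We write $[a]=\{1,\dots,a\}$ and $[x]^+=\max\{x,0\}$. Several words *agree* at a position if all of them have the same symbol there.

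## II. Channel Model

### A. Channel Model

The input alphabet is $\mathcal X=\{0,\dots,q-1\}$ and the output alphabet is $\mathcal Y=\mathcal X\cup\{?\}$. The output may contain at most $rn$ erasures. It may differ from the input in at most $pn$ unerased positions.

### B. Codes with Feedback

A code of blocklength $n$ and rate $R\in(0,1]$ has a message set $\mathcal M$ of size $\lfloor q^{Rn}\rfloor$. It fixes feedback times $1\le t_1<\dots<t_T<n$ and finite alphabets $\mathcal Z_1,\dots,\mathcal Z_T$.

After position $t_j$, Bob sends $z_j=f_j(y_1,\dots,y_{t_j})\in\mathcal Z_j$. Alice's $i$th symbol is a function of her message and of the $z_j$ with $t_j<i$. We write $\mathcal C(m;\mathbf z)$ for her codeword, and $f(\mathbf y)$ for the feedback sequence produced by $\mathbf y$.

A set $W$ of positions *carries* $\sum_{t_j\in W}\log|\mathcal Z_j|$ bits. The code has $B$-bit feedback if $[n]$ carries at most $B(n)$ bits. In [6] all the alphabets $\mathcal Z_j$ are equal. Our upper bounds allow arbitrary alphabets and our scheme uses only $\{0,1\}$, so the results hold under either convention.

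### C. Capacity

A message $m$ is *consistent* with $\mathbf y\in\mathcal Y^n$ if the channel can turn $\mathcal C(m;f(\mathbf y))$ into $\mathbf y$. A code is *zero-error with list size $L$* if no $\mathbf y$ is consistent with more than $L$ messages.

A rate is achievable if such codes with $B$-bit feedback exist for all large $n$. The capacity $C^B_{q,L}(p,r)$ is the supremum of the achievable rates, or $0$ if there are none.

## III. Achievability Scheme

Let $p=0$. Fix $R\in(0,1)$ and $\ell>0$ such that
$$R+\ell q^{-L}<1-r.\tag{4}$$
The parameter $\ell$ will bound the fraction of the blocklength that Bob needs to deliver about $\log n$ bits. Define the constants
$$\epsilon=\tfrac14\big(1-r-R-\ell q^{-L}\big),\quad \Lambda=\Big\lceil\frac2\epsilon\Big\rceil,\quad J=\Big\lceil\frac{\Lambda+2}\epsilon\Big\rceil,\quad D=\Big\lceil\frac{\Lambda J\ln q}{\epsilon^2}\Big\rceil+1 .$$
Put $E=\lceil\Lambda n\log q\rceil$. Choose an integer $b$, independent of $n$, with $2^b\ge1+D+\Lambda^2$ and $\lceil\log E\rceil\le\log n+b$.

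### A. Feedback Times

Divide the transmission into $J$ blocks of length $N=\lfloor n/J\rfloor$. The first $g=\lceil n/\sqrt{\log n}\rceil$ positions of a block form its *guard*. The other $N'=N-g$ are *data positions*. Alice sends $0$ in the guards and in the fewer than $J$ positions after the last block. These idle positions number $o(n)$.

Bob sends one bit at each time in a set $\mathcal T$. Any set with the following two properties will do.

- **(S1)** Every guard contains at least $b$ times from $\mathcal T$.
- **(S2)** Every interval $(s,s+\ell n]$ with $Rn\le s\le n-\ell n$ contains at least $\log n+(J+1)b$ times from $\mathcal T$.

The first $b$ feedback times in each guard are *control times*. All others are *hash times*. Each interval in (S2) therefore contains at least $\lceil\log E\rceil$ hash times.

### B. Encoding and Feedback Functions

The code is built from maps
$$G:\mathcal M\to\mathcal X^n,\qquad G_1,\dots,G_D:\mathcal M\to\mathcal X^{N'},\qquad h_1,\dots,h_E:\mathcal M\to[\Lambda^2]$$
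with the following properties. Their existence is proved in Section IV-B.

- **(P1)** If $\mathbf y\in\mathcal Y^n$ has at least $(R+\epsilon)n$ unerased positions, then at most $\Lambda$ messages $m$ have $G(m)$ matching $\mathbf y$ at all of them.
- **(P2)** For every set $S$ of at most $\Lambda$ messages there is a $d\in[D]$ such that the words $G_d(m)$ of any $L+1$ distinct messages of $S$ agree in at most $(q^{-L}+\epsilon)N'$ positions.
- **(P3)** For every set $S$ of at most $\Lambda$ messages, some $h_e$ is injective on $S$.

Bob's *list* consists of the messages whose codewords, under the feedback sent so far, match every unerased symbol he has received. The list can only shrink.

The scheme has three stages, each made of whole blocks. The control bits of a block tell Alice its stage and the index, if any, that she needs for that block. Unused feedback bits are $0$.

**Stage 1.** At data position $i$, Alice sends the $i$th symbol of $G(m)$. The stage ends at the first block boundary at which Bob has received at least $(R+\epsilon)n$ unerased data symbols. By (P1), his list $S$ then has at most $\Lambda$ members. He chooses $d$ and $e$ for $S$ as in (P2) and (P3).

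**Stage 2.** Bob sends $d$ at the control times. He writes $e$ in binary at the first $\lceil\log E\rceil$ hash times after the end of Stage 1. Meanwhile, Alice sends $G_d(m)$ in the data positions of every block. The stage ends at the first block boundary by which all of $e$ has been sent.

**Stage 3.** In each block, Bob picks a member $m'$ of his current list and sends $h_e(m')$ at the control times. Alice fills the data positions with $0$ if $h_e(m)=h_e(m')$, and with $1$ otherwise.

The transmission may end during any of the three stages.

### C. Decoding

After position $n$, Bob outputs his list. It always contains Alice's message.

## IV. Proof of Theorems 1 and 2: Lower Bound

### A. Overview of Achievability Proof

We count the symbols that the adversary can leave unerased while keeping $L+1$ messages on the list. There are about $Rn$ of them in Stage 1. Stage 2 lasts for at most about $\ell n$ positions, and only a fraction of about $q^{-L}$ of these can be unerased. Stage 3 contributes almost none. By (4), the total is less than $(1-r)n$.

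### B. Existence of a Good Code

In each proof, all values of the maps are chosen independently and uniformly. There are at most $q^{\Lambda n}$ nonempty sets of at most $\Lambda$ messages.

**Lemma 1.** *There is a map $G$ satisfying (P1).*

*Proof.* Take a union bound over $\mathbf y$ and over sets of $\Lambda+1$ messages. The probability of failure is at most
$$(q+1)^n\big(q^{Rn}q^{-(R+\epsilon)n}\big)^{\Lambda+1}\le q^{2n-\epsilon(\Lambda+1)n}<1.\qquad\blacksquare$$

The next lemma adapts [6, Lemma 4] to lists.

**Lemma 2.** *For large $n$, there are maps $G_1,\dots,G_D$ satisfying (P2).*

*Proof.* For $L+1$ distinct messages, the number of positions of agreement under $G_d$ is binomial with parameters $N'$ and $q^{-L}$. For large $n$ we have $N'\ge n/(2J)$. By Hoeffding's inequality, a given $d$ fails for a given $S$ with probability at most $2^\Lambda \exp(-\epsilon^2n/J)$. The $D$ maps are independent. Hence (P2) fails with probability at most
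$$q^{\Lambda n}\,2^{\Lambda D}\exp(-D\epsilon^2n/J),$$
which tends to $0$ by the choice of $D$. $\blacksquare$

**Lemma 3.** *There are maps $h_1,\dots,h_E$ satisfying (P3).*

*Proof.* A random map fails to be injective on a given $S$ with probability at most $\binom\Lambda2/\Lambda^2<1/2$. So (P3) fails with probability less than $q^{\Lambda n}2^{-E}\le1$. $\blacksquare$

### C. Combining Intermediate Results

**Proposition 1.** *Assume (4), (S1) and (S2). For large $n$, the scheme is zero-error with list size $L$ against $rn$ erasures.*

*Proof.* Suppose that the final list contains $L+1$ distinct messages. We bound the number of unerased data symbols in each stage.

Stage 1 has at most $(R+\epsilon)n+N$ of them, by its stopping rule.

Stage 2, if it occurs, starts at a boundary $s\ge Rn$. Either fewer than $\ell n$ positions remain, or (S2) shows that $e$ is delivered by time $s+\ell n$. The stage therefore has length at most $\ell n+N$. The words $G_d(m)$ of the $L+1$ surviving messages agree at each of its unerased data positions. By (P2), there are at most $q^{-L}(\ell n+N)+\epsilon n$ such positions.

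Throughout Stage 3, the list has at least two members and $h_e$ is injective on it. In each block, one member prescribes the symbol $0$ and all the others prescribe $1$. A block with an unerased data symbol therefore removes at least one member. There are fewer than $\Lambda$ such blocks, and they contribute at most $\Lambda N$ symbols.

Including the idle positions, the number of unerased symbols is at most
$$\Big(R+\ell q^{-L}+2\epsilon+\frac{\Lambda+2}{J}\Big)n+o(n)\le(1-r-\epsilon)n+o(n).$$
For large $n$, this means that more than $rn$ symbols were erased. $\blacksquare$

*Proof of the lower bound in Theorem 1.* Let $R>0$ be smaller than the right side of (2), and put $\ell_0=(1-R)/(k+1)$. Then $R+\ell_0q^{-L}<1-r$, so (4) holds for some $\ell>\ell_0$.

Let $\mathcal T$ consist of the first $b$ positions of every guard together with $k$ bursts. Burst $i\in[k]$ consists of $\lceil\log n\rceil+(J+1)b$ consecutive positions starting at $\lfloor(R+i\ell_0)n\rfloor+1$. Property (S1) is immediate.

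To check (S2), let $Rn\le s\le n-\ell n$, and take the least $i\ge1$ with $(R+i\ell_0)n\ge s$. Then
$$(R+i\ell_0)n\le s+\ell_0n<n,$$
so $i\le k$. For large $n$, burst $i$ lies inside $(s,s+\ell n]$. When $k=0$ we have $\ell>1-R$, and (S2) is vacuous.

Finally, $|\mathcal T|\le k\log n+O(1)\le B(n)$ for large $n$. Proposition 1 shows that $R$ is achievable. $\blacksquare$

*Proof of the lower bound in Theorem 2.* If $R>0$ is smaller than (3), then
$$R+q^{-L}\min\{1/c,\,1-R\}<1-r.$$
Choose $\ell>\min\{1/c,1-R\}$ satisfying (4). An interval of length $a$ inside $(0,n]$ contains $(ca/n)\log n+O(1)$ of the evenly spaced times. Taking $a=g$ gives (S1). If $\ell>1/c$, taking $a=\ell n$ gives (S2). Otherwise $\ell>1-R$, and (S2) is vacuous. Now apply Proposition 1. $\blacksquare$

## V. Proof of Theorems 1 and 2: Upper Bound

### A. Overview of Converse Proof

Call a set of consecutive positions a *window*. Once the output before a window is fixed, a window carrying $\beta$ bits lets Bob choose among $K=2^\beta$ codebooks for that window.

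We show that among any $K^{O(K)}$ messages, some $L+1$ agree in nearly a fraction $q^{-L}$ of the positions in every one of these codebooks. The adversary can leave those positions unerased whatever Bob does. A pool of exponentially many messages is large enough whenever $K$ is at most a small multiple of $n/\log n$.

### B. Summary of the Attack

Fix $u<R$ and a window $W\subseteq(\lfloor un\rfloor,n]$.

**Wait.** Leave the first $\lfloor un\rfloor$ symbols untouched. For a suitable output prefix, exponentially many messages remain possible.

**Stall.** Erase every later symbol before $W$. This rules out no message, and it fixes all feedback sent before $W$.

**Push.** Choose $L+1$ of the remaining messages using Lemma 4 below. At each position of $W$, compute the symbols they prescribe under the feedback sent so far. If these symbols agree, deliver the common symbol. Otherwise, erase it. Erase everything after $W$.

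### C. Analysis of the Attack

**Lemma 4 (Simultaneous Agreement).** *Let $\delta>0$, and let $F_1,\dots,F_K:S\to\mathcal X^N$ be arbitrary maps on a finite set $S$ with*
$$|S|\ge2(L+1)(2K)^{K/\delta^2}.$$
*Then there are distinct $m_0,\dots,m_L\in S$ such that, for every $j\in[K]$, the words $F_j(m_0),\dots,F_j(m_L)$ agree in at least $\big(q^{-L}-(L+1)\delta\big)N$ positions.*

*Proof.* Give the real functions on $[N]\times\mathcal X$ the inner product
$$\langle v,w\rangle=\frac1N\sum_{i\in[N]}\sum_{a\in\mathcal X}v(i,a)\,w(i,a).$$
Call $v$ *stochastic* if each $v(i,\cdot)$ is a probability vector. Stochastic functions form a convex set. A pointwise product of one or more of them has norm at most $1$.

Let $v_{j,m}(i,a)$ be $1$ if the $i$th symbol of $F_j(m)$ is $a$, and $0$ otherwise. For nonempty $A\subseteq S$, let $c_j(A)$ be the point of least norm in the convex hull of $\{v_{j,m}:m\in A\}$. This point is stochastic, so
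$$\Phi(A)=\sum_{j=1}^K\|c_j(A)\|^2\in[0,K].$$
Passing to a subset of $A$ shrinks every hull, so it decreases no term of $\Phi$.

*Step 1: finding a stable set.* Call $A$ *stable* if, for every $j$ and every $w$ with $\|w\|\le1$, the set
$$A_{j,w}=\{m\in A:\ \langle v_{j,m}-c_j(A),\,w\rangle\le-\delta\}$$
has fewer than $|A|/(2K)$ elements.

Suppose that $A$ is not stable, and take $j,w$ with $|A_{j,w}|\ge|A|/(2K)$. Write $c=c_j(A)$ and $c'=c_j(A_{j,w})$. The inequality defining $A_{j,w}$ passes to convex combinations. Thus $\langle c'-c,w\rangle\le-\delta$, and so $\|c'-c\|\ge\delta$.

Moreover, $c$ minimizes the norm on a convex set containing $c'$, which gives $\langle c'-c,c\rangle\ge0$. Therefore
$$\|c'\|^2\ge\|c\|^2+\|c'-c\|^2\ge\|c\|^2+\delta^2 .$$
Replacing $A$ by $A_{j,w}$ increases $\Phi$ by at least $\delta^2$. Starting from $S$, we reach a stable set $A$ after at most $K/\delta^2$ replacements. Its size is at least $2(L+1)$.

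*Step 2: choosing the messages.* Write $c_j=c_j(A)$. Suppose that $m_0,\dots,m_{s-1}$ have been chosen, where $0\le s\le L$. Form the pointwise products
$$w_j=v_{j,m_0}\cdots v_{j,m_{s-1}}\,c_j^{\,L-s},\qquad j\in[K].$$
Each is a product of $L$ stochastic functions, so $\|w_j\|\le1$. By stability, the $K$ sets $A_{j,w_j}$ cover less than half of $A$. We may therefore choose $m_s\in A$ outside all of them and different from the earlier messages.

For $0\le s\le L+1$, define
$$a_{j,s}=\frac1N\sum_{i,a}\big(v_{j,m_0}\cdots v_{j,m_{s-1}}\,c_j^{\,L+1-s}\big)(i,a).$$
With $w_j$ as in the choice of $m_s$, we have
$$a_{j,s+1}=\langle v_{j,m_s},w_j\rangle>\langle c_j,w_j\rangle-\delta=a_{j,s}-\delta .$$
Convexity gives $\sum_a c_j(i,a)^{L+1}\ge q^{-L}$ for each $i$, so $a_{j,0}\ge q^{-L}$. Hence $a_{j,L+1}\ge q^{-L}-(L+1)\delta$. Finally, $a_{j,L+1}$ is exactly the fraction of positions at which the $L+1$ words agree under $F_j$. $\blacksquare$

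**Proposition 2.** *Let $0\le u<R\le1$ and $\ell>0$ satisfy*
$$u+\ell q^{-L}>1-r.\tag{5}$$
*There is a constant $b'$ such that the following holds for large $n$. In every code of rate $R$ that is zero-error with list size $L$ against $rn$ erasures, each window $W\subseteq(\lfloor un\rfloor,n]$ of length $\lfloor\ell n\rfloor$ carries more than $\log n-\log\log n-b'$ bits.*

*Proof.* Choose $\delta>0$ such that
$$u+\ell\big(q^{-L}-(L+1)\delta\big)>1-r.$$
Then choose $b'\ge1$ with $2^{-b'}/\delta^2\le(R-u)/2$. Suppose that some window $W$ violates the conclusion. The number $K$ of possible feedback sequences within $W$ is at most $2^{-b'}n/\log n$, and so
$$(2K)^{K/\delta^2}\le2^{(R-u)n/2}.\tag{6}$$

Run the code without noise for $\lfloor un\rfloor$ positions, once for each message. Some output prefix is shared by a set $S$ of messages with
$$|S|\ge|\mathcal M|\,q^{-\lfloor un\rfloor}\ge2^{(R-u)n-1}.$$
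Extend this prefix by erasures up to the start of $W$. The resulting word determines all feedback sent before $W$.

Each of the $K$ feedback sequences within $W$ now defines a map $F_j:S\to\mathcal X^{|W|}$, giving Alice's symbols in $W$. By (6), Lemma 4 applies for large $n$ and yields messages $m_0,\dots,m_L$.

Complete the output $\mathbf y$ by the push rule of Section V-B. The rule is well defined, because each of Alice's symbols depends only on earlier outputs and her message. The feedback that actually occurs in $W$ is one of the $K$ sequences. Hence, for large $n$, the number of unerased positions is at least
$$\lfloor un\rfloor+\big(q^{-L}-(L+1)\delta\big)\lfloor\ell n\rfloor\ge(1-r)n .$$
Each of the words $\mathcal C(m_s;f(\mathbf y))$ matches $\mathbf y$ at all these positions. So $L+1$ messages are consistent with $\mathbf y$, a contradiction. $\blacksquare$

*Proof of the upper bound in Theorem 1.* Suppose that $R\le1$ exceeds the right side of (2), and choose $u$ strictly between the two. Then $u+(1-u)/Q>1-r$. This is (5) with $\ell=(1-u)/(k+1)$.

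The interval $(\lfloor un\rfloor,n]$ contains $k+1$ disjoint windows of length $\lfloor\ell n\rfloor$. By Proposition 2, a zero-error code of rate $R$ uses more than
$$(k+1)(\log n-\log\log n-b')$$
feedback bits. This exceeds $B(n)$ for large $n$. $\blacksquare$

*Proof of the upper bound in Theorem 2.* Suppose that $R\le1$ exceeds (3), and choose $u$ strictly between the two. Then
$$u+q^{-L}\min\{1/c,\,1-u\}>1-r,$$
so (5) holds for some positive $\ell<\min\{1/c,1-u\}$. The window of length $\lfloor\ell n\rfloor$ following position $\lfloor un\rfloor$ carries $c\ell\log n+O(1)$ bits. Since $c\ell<1$, Proposition 2 shows that $R$ is not achievable. $\blacksquare$

## VI. Conclusion

On a fixed schedule, feedback raises the zero-error erasure capacity in units of $\log n$ bits. One unit lets Bob name a function that separates his list. The adversary decides when that list becomes short, and further units reduce the time Bob must wait before he can name the function. The upper bound of [6] holds until the budget is within $\log\log n+\omega(1)$ bits of one unit, and for erasures it fails just beyond one unit.

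Two questions remain open. First, our results do not determine the capacity in an interval of about $k\log\log n$ bits below the $k$th step. Replacing $K^{O(K)}$ by $2^{O(K)}$ in Lemma 4 would remove this gap, and we do not know whether that is possible. Related tensorization questions are studied in [15]. Second, for $p>0$ we have proved only an upper bound, and we make no claim that it is tight.

## Appendix A: Proof of Corollary 1

Since $k+1>x$, we have $R+(1-R)/((k+1)q^L)<1-r$. The construction in Section IV-C then achieves rate $R$ with $k\log n+O(1)$ bits.

The lower bound is trivial for $k=0$. For $k\ge1$, the inequality $k<x$ gives $R+(1-R)/(kq^L)>1-r$. Thus (5) holds with $\ell=(1-u)/k$ for some $u<R$ sufficiently close to $R$. Apply Proposition 2 to $k$ disjoint windows. $\blacksquare$

## Appendix B: Proof of Theorem 3

We combine the babble-and-push attack of [6], [12] with Lemma 4. Put $\theta=1-1/q$, and let $U_q(p,r)<R\le1$.

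If $2p+r<\theta$, let $\bar p$ attain the minimum in (1) and put $\alpha=\alpha(\bar p)$. Otherwise put $\bar p=\alpha=0$. In both cases,
$$\bar p\le\alpha\le1\qquad\text{and}\qquad\theta(1-\alpha)\le2(p-\bar p)+r.$$
If $\alpha=1$, set $u=1$. Otherwise choose $u\in(\alpha,1)$ close to $\alpha$. By continuity, we can arrange in either case that
$$u\big(1-H_q(\bar p/u)\big)<R.$$

**Babble.** Put $n_0=\lfloor un\rfloor$ and $e_0=\lfloor\bar pn\rfloor$. Consider additive error patterns modulo $q$ of weight $e_0$ on the first $n_0$ positions.

For a fixed message, distinct patterns give distinct outputs. Indeed, at the first position where two patterns differ, the earlier outputs coincide, and so do Alice's symbols. By averaging, some output prefix arises from every message in a set $S$ with
$$|S|\ge|\mathcal M|\binom{n_0}{e_0}(q-1)^{e_0}q^{-n_0}=2^{\Omega(n)}.$$
If $u=1$, this already shows that the code is not zero-error.

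**Push.** Suppose that $u<1$. Choose $\delta>0$ with
$$(\theta+2\delta)(1-u)<2(p-\bar p)+r.$$
Given the prefix, there are $K\le2^{B(n)}=o(n/\log n)$ possible continuations of the feedback. Hence $(2K)^{K/\delta^2}=2^{o(n)}$.

Apply Lemma 4 with $L=1$ to the last $n-n_0$ positions. For large $n$, it gives distinct $m_0,m_1\in S$ whose codewords, under every continuation, differ there in at most
$$(\theta+2\delta)(n-n_0)\le\lfloor rn\rfloor+2\big(\lfloor pn\rfloor-e_0\big)$$
positions.

Build the rest of the output one position at a time. Where the two messages prescribe the same symbol, deliver it. Erase the first $\lfloor rn\rfloor$ positions at which they differ. Deliver the symbol of $m_0$ at the next $\lfloor pn\rfloor-e_0$ such positions, and the symbol of $m_1$ at any that remain.

The output has at most $rn$ erasures, and it differs from each of the two codewords in at most $pn$ unerased positions. Both messages are consistent with it, so $R$ is not achievable. $\blacksquare$

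## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

[2] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[3] K. Sh. Zigangirov, "On the number of correctable errors for transmission over a binary symmetrical channel with feedback," *Probl. Inf. Transm.*, 1976.

[4] B. Haeupler, P. Kamath and A. Velingker, "Communication with partial noiseless feedback," *APPROX/RANDOM*, 2015.

[5] M. Gupta, V. Guruswami and R. Y. Zhang, "Binary error-correcting codes with minimal noiseless feedback," *STOC*, 2023. arXiv:2212.05673.

[6] E. Ruzomberka, Y. Jang, D. J. Love and H. V. Poor, "Adversarial channels with O(1)-bit partial feedback," arXiv:2305.14541, 2023.

[7] M. Braverman, K. Efremenko, G. Kol, R. R. Saxena and Z. Zhang, "Round-vs-resilience tradeoffs for binary feedback channels," *ITCS*, 2025.

[8] M. Gupta and R. Y. Zhang, "List decoding bounds for binary codes with noiseless feedback," arXiv:2410.01951, 2024.

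[9] M. L. Fredman and J. Komlós, "On the size of separating systems and families of perfect hash functions," *SIAM J. Algebraic Discrete Methods*, 1984.

[10] A. Orlitsky, "Worst-case interactive communication I: Two messages are almost optimal," *IEEE Trans. Inf. Theory*, 1990.

[11] R. Bassily and A. Smith, "Causal erasure channels," *SODA*, 2014.

[12] B. K. Dey, S. Jaggi, M. Langberg and A. D. Sarwate, "Upper bounds on the capacity of binary channels with causal adversaries," *IEEE Trans. Inf. Theory*, 2013.

[13] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Symposium on the Mathematical Theory of Automata*, 1962.

[14] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Trans. Amer. Math. Soc.*, 2014.

[15] I. Narang and Y. Tang, "Schrijver number quasi-tensorization and multicolor Ramsey bounds via robust OR polynomials," arXiv:2607.25023, 2026.
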